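# Minimax rates of variance reduction for Metropolis–Hastings estimators of bounded integrands

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accepted states of a Metropolis–Hastings run can be reweighted by evaluating the proposal density at pairs of them. On a finite state space this is known to remove the autocorrelation terms from the asymptotic variance. We ask how long the run must be before such a gain is possible, how many pairs are needed, and when the effort is better spent on further iterations. We consider bounded integrands and algorithms that have a proposal density and an acceptance probability bounded away from zero. We first construct a new weighted average on a general state space. Up to a constant, its mean squared error is at most the independent sampling rate, plus the squared burn-in bias of the chain, plus a term due to subsampling the pairs. We then show that, from a stationary start, the minimax mean squared error with $T$ proposals and $C$ pairwise evaluations is of order
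$$\min\{1,\ \tau/T,\ 1/T+N/T^2+M/C\}.$$
Here $\tau$ bounds the relaxation time of the chain of accepted states, while $N$ and $M$ bound two explicit sums over its eigenvalues. The lower bound holds for all adaptive procedures that examine only the states they have generated. One estimator attains the rate up to a squared logarithm without knowledge of $\tau$, $N$ or $M$.

*Key words and phrases:* Metropolis–Hastings algorithm, weighted estimators, variance reduction, minimax risk, intersections of Markov chains.

## 1 Introduction

The Metropolis–Hastings (MH) algorithm (Metropolis et al., 1953, Hastings, 1970) approximates expectations by averages along a Markov chain. If the chain has relaxation time $\tau$, such an average needs in general about $\tau/\varepsilon^2$ iterations to reach accuracy $\varepsilon$. However, the user knows the target density up to a constant, as well as the proposal density, and the plain average ignores both. It is natural to ask how much of the factor $\tau$ this knowledge can remove, and at what price.

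Let $\pi$ be the target density with respect to a measure $\mu$ on a Polish space, and let $q(\cdot|y)$ be the proposal density. From state $y$, the MH chain $\boldsymbol Y=(Y_t)_{t\geqslant0}$ draws $z\sim q(\cdot|y)$ and moves there with probability $\min\{1,\pi(z)q(y|z)/\pi(y)q(z|y)\}$. For $x,z$ in the support of $\pi$, put
$$\rho(x,z)=\min\left\{\frac{q(z|x)}{\pi(z)},\frac{q(x|z)}{\pi(x)}\right\},\qquad p(x)=\int\rho(x,z)\pi(z)\mu(\mathrm dz).$$
Then $p(x)$ is the probability that a proposal made from $x$ is accepted. We assume throughout that
$$p(x)\geqslant p_0>0\quad\text{on the support of }\pi. \tag{1}$$
The letter $c$, and the constants implied by $O(\cdot)$ and $\asymp$, depend only on $p_0$ unless stated otherwise.

Let $X_0=Y_0$, let $X_1,X_2,\ldots$ be the accepted proposals, and let $\xi_i$ be the number of iterations for which $X_i$ is held. We shall use the following facts (Malefaki and Iliopoulos, 2008, Douc and Robert, 2011).

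**Proposition 1.** *Set $\kappa=1/E_\pi(p)$, $g=\kappa p\pi$ and $\Gamma(x,z)=\rho(x,z)/\{\kappa p(x)p(z)\}$.*

*(a) The sequence $\boldsymbol X=(X_i)_{i\geqslant0}$ is a Markov chain with transition density $\Gamma(x,z)g(z)$. It is reversible with respect to $g$.*

*(b) Given $\boldsymbol X$, the $\xi_i$ are independent and geometric on $\{1,2,\ldots\}$, with success probabilities $p(X_i)$.*

The ergodic mean $\hat h_{MH}=T^{-1}\sum_{t=1}^Th(Y_t)$ thus weights the accepted states by their holding times. Iliopoulos and Malefaki (2013) studied instead
$$\hat h_{\hat w}=\frac{\sum_{i=1}^n\hat w(X_i)h(X_i)}{\sum_{i=1}^n\hat w(X_i)},\qquad \hat w(x)=\Big\{\sum_{j=1}^n\xi_j\rho(x,X_j)\Big\}^{-1}. \tag{2}$$
For finite state spaces they proved a central limit theorem. Its variance is at most that of importance sampling with *independent* draws from $g$, however slowly the chain mixes.

This leaves two matters unresolved. The limit theorem does not say when the gain begins. Also, (2) requires about $n^2$ evaluations of $q$, and its authors point out that, except for independence samplers, a longer run may be the better investment. Atchadé and Perron (2005) made the same objection to Rao–Blackwellization in the style of Casella and Robert (1996).

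In this paper we settle both matters in the minimax sense, up to constants, for bounded $h$. The optimal rate is not attained by (2). In Subsection 3.3 we exhibit a regime in which (2) is inconsistent, while the error of our estimator is at most of the order of the square of the error of the ergodic mean.

Several other improvements of $\hat h_{MH}$ have been proposed. Douc and Robert (2011) reduce the noise of the holding times, and Delmas and Jourdain (2009) treat rejected proposals as control variates. Rudolf and Sprungk (2020) weight each proposal $z$ made from $y$ by $\pi(z)/q(z|y)$. Their asymptotic variance has no autocorrelation terms, but every $q(\cdot|y)$ must cover the target and the weights need a second moment. Schuster and Klebanov (2021) use pairwise evaluations of $q$ at quadratic cost, and prove limit theorems for an idealized version of their weights. Aeckerle-Willems et al. (2026) give finite-sample bounds for importance sampling from an estimated proposal.

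The work closest to ours concerns random walks on graphs. Chierichetti and Haddadan (2018) proved query lower bounds proportional to the mixing time for averaging over sufficiently large graphs. Peres et al. (2017) showed that two copies of a lazy, transitive, reversible chain with nontrivial eigenvalues $\lambda_j$ intersect after about $\{\sum_j(1-\lambda_j)^{-2}\}^{1/2}$ steps. Ben-Hamou et al. (2018) counted intersections in order to estimate the size of a graph within a constant factor, and obtained lower bounds from locally tree-like random graphs. We borrow both of these ideas. The algebraic form of our estimator follows the split-sample bias corrections of semiparametric statistics (Bickel and Ritov, 1988).

Section 2 presents the estimator and the two theorems. Three examples are worked out in Section 3, and Section 4 discusses the scope of the results. The proofs are given in an appendix.

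## 2 Construction of the weights and main results

Suppose first that the state space is finite, and let $\pi'$ and $\pi''$ be the empirical distributions of two independent stretches of the chain. Then
$$\pi'+\pi''-\frac{\pi'\pi''}{\pi}=\pi-\frac{(\pi'-\pi)(\pi''-\pi)}{\pi},$$
so the error of the left-hand side is a product of two errors. The term $\pi'\pi''/\pi$ counts coincidences between the stretches, and on a continuous space there are none. We therefore score a pair of states by $\Gamma$, which amounts to smoothing one stretch by one step of the chain. This changes its average only by a martingale and a boundary term, both of which are $O(n^{-1/2})$ whatever the mixing rate. The unknown factors $1/p$ and $1/p^2$ have the unbiased estimates $\xi$ and $\xi(\xi+1)/2$.

**Algorithm 1.** (*The pairwise estimator*)

Given an odd integer $n$, an integer $C\geqslant1$ and a function $h$ with $|h|\leqslant1$:

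*Step 1.* Draw $D$ and $D'$ independently, each as the sum of two independent uniform variables on $\{1,\ldots,n\}$. Let $(X_i',\xi_i')_{1\leqslant i\leqslant n}$ and $(X_j'',\xi_j'')_{1\leqslant j\leqslant n}$ be the blocks of $n$ consecutive terms of $(X_i,\xi_i)$ that begin at indices $D$ and $D+n-1+D'$, respectively.

*Step 2.* Draw $C$ independent uniform pairs $(I_k,J_k)$ from $\{1,\ldots,n\}^2$, and set $r_k=\rho(X'_{I_k},X''_{J_k})\,\xi'_{I_k}\xi''_{J_k}$.

*Step 3.* For $f=h$ and $f=1$, calculate
$$A(f)=\frac1n\sum_{i=1}^n\{\xi_i'f(X_i')+\xi_i''f(X_i'')\},\qquad B(f)=\frac{\sum_{k=1}^Cr_k(\xi''_{J_k}+1)f(X''_{J_k})}{2\sum_{k=1}^Cr_k}.$$

*Step 4.* Return
$$\hat h_{PW}=\frac{A(h)-B(h)}{A(1)-B(1)},$$
truncated to $[-1,1]$. Return $0$ if any denominator vanishes.

Before truncation, $\hat h_{PW}$ is an average of accepted states with signed weights that do not depend on $h$. It uses at most $6n$ accepted states, $O(n+C)$ operations and no new evaluation of the target. It is unchanged when $\pi$ is replaced by an unnormalized version $Z\pi$. If the $r_k$ are computed from that version, we also get the estimator $\hat Z=C\{A(1)-B(1)\}/\sum_kr_k$ of the normalizing constant, with the same convention for zero denominators.

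Let $\Gamma_k(x,z)g(z)$ be the $k$-step transition density of $\boldsymbol X$, put $\bar\Gamma_n=n^{-1}\sum_{k=1}^n\Gamma_k$, and define
$$\chi_n^2(x)=\int\{\bar\Gamma_n(x,z)-1\}^2g(z)\mu(\mathrm dz)\in[0,\infty].$$
Thus $\chi_n(x)$ is the largest *bias* of $n^{-1}\sum_{i=1}^nf(X_i)$, for the chain started at $x$, over all $f$ with $Var_g(f)\leqslant1$.

**Theorem 1.** *Assume (1) and $|h|\leqslant1$. For every starting point $x_0$ in the support of $\pi$, every odd $n$ and every $C\geqslant1$,*
$$E\{\hat h_{PW}-E_\pi(h)\}^2\leqslant c\left[\frac1n+\frac1C+E_g\min\Big\{1,\chi_n^2+\frac{\chi_1^2}{C}\Big\}+\min\{1,\chi_n^2(x_0)\}\right]. \tag{3}$$
*The same bound holds for $E\min\{1,(\hat Z/Z-1)^2\}$.*

No spectral gap is assumed. Slow mixing enters (3) only through the squared bias of ergodic averages, typically of order $n^{-2}$, rather than through their variance.

We now turn to optimality. Let $G$ be the transition operator of $\boldsymbol X$ on $L^2(g)$. Denote by $\mathcal P(\tau,N,M)$ the class of problems $(\pi,q,h)$ such that (1) holds, $|h|\leqslant1$, the operator $G$ is Hilbert–Schmidt, and its eigenvalues on the functions of mean zero satisfy
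$$\lambda_j\leqslant1-\frac1\tau,\qquad\sum_j\Big(\frac{\lambda_j}{1-\lambda_j}\Big)^2\leqslant N,\qquad\sum_j\lambda_j^2\leqslant M.$$
One may think of $M$ as the number of proposal-sized cells in the target, and of $\sqrt N$ as an intersection time. For such problems,
$$E_g(\chi_1^2)\leqslant M,\qquad E_g(\chi_n^2)=\sum_j\Big(\frac1n\sum_{k=1}^n\lambda_j^k\Big)^2\leqslant\frac{4N}{n^2}. \tag{4}$$
We take the parameters in the range
$$\tau\geqslant2,\qquad M\geqslant32,\qquad\max\{M,\tau^2\}\leqslant N\leqslant M\tau^2. \tag{5}$$
This is the natural range up to constants. Indeed, the smallest values $\tau\geqslant1$, $N$ and $M$ that a given problem admits always satisfy $M\leqslant4N$ and $(\tau-1)^2\leqslant N\leqslant M\tau^2$.

A *procedure with budget $(T,C)$* receives one state drawn from $\pi$. It may make $T$ proposals, each from any state obtained so far. It sees these states, the values of $h$ and of $\pi$ up to a constant at them, and the values of $q$ in both directions along every proposal. It may also evaluate $q$ in both directions at $C$ further pairs of obtained states. All choices may be adaptive and randomized, so the procedure need not run a Markov chain. Let $\mathcal R(T,C)$ be the infimum, over these procedures, of the largest mean squared error on $\mathcal P(\tau,N,M)$.

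To fit Algorithm 1 into the budget, run MH for $T$ iterations and let $n$ be the largest odd integer not exceeding $p_0T/12$. Return $0$ if there is no such integer or if fewer than $6n$ proposals are accepted.

We also define a safeguarded version $\tilde h_{PW}$. Let $K=\lceil c_0\log(2T)\rceil$, where $c_0$ is an absolute constant fixed in the proof, and let $\ell=\lfloor T/(3K)\rfloor$. Starting at $Y_0$, take $K$ batches of $\ell$ consecutive values of $\boldsymbol Y$. The lags from the end of one batch to the start of the next are independent Binomial$(2\ell,1/2)$ variables. Then $\tilde h_{PW}$ is the projection of $\hat h_{PW}$ onto the interval spanned by the $K$ batch means of $h$, or $0$ if $\ell=0$.

**Theorem 2.** *Assume (5). For $T\geqslant1$ and $C\geqslant0$, with $M/0=\infty$, set*
$$\psi=\min\left\{1,\ \frac\tau T,\ \frac1T+\frac N{T^2}+\frac MC\right\}.$$

*(a) $\mathcal R(T,C)\leqslant c\psi$. This is achieved by a single MH run followed by either $\hat h_{MH}$ or $\hat h_{PW}$.*

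*(b) $\mathcal R(T,C)\geqslant\psi/c$, even if the normalizing constant of $\pi$ is known.*

*(c) For $C\geqslant1$, the estimator $\tilde h_{PW}$, which does not use $\tau$, $N$ or $M$, has mean squared error at most $c\psi\log^2(2T)$ on $\mathcal P(\tau,N,M)$.*

Parts (a) and (b) decide between reweighting and running longer. Suppose that a proposal costs one unit and a pairwise evaluation costs $\eta$ units. Solving $\psi\asymp\varepsilon^2$ shows that, for $\varepsilon$ below a constant, the least cost of guaranteeing root mean squared error $\varepsilon$ on the class is of order
$$\min\left\{\frac{\tau}{\varepsilon^2},\ \frac{1+\eta M}{\varepsilon^2}+\frac{\sqrt N}{\varepsilon}\right\}.$$
Hence the worst-case cost of the ergodic mean can be improved by a large factor exactly when $1+\eta M\ll\tau$ and $\varepsilon\ll\tau/\sqrt N$.

## 3 Examples

### 3.1 Random walk Metropolis–Hastings: Light-tailed target distribution

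Let $\pi$ be a density on $\mathbb R^d$ with $E_\pi(e^{s|X|})\leqslant m$ for some $s>0$, and let $q\leqslant\bar q$. Assume (1), and suppose that the spectrum of $G$ on the functions of mean zero lies in $[-1,1-1/\tau]$. The operator $G$ need not be Hilbert–Schmidt, but Theorem 1 applies.

Since $\rho(x,z)\leqslant\bar q/\pi(x)$, we have $\chi_1^2(x)\leqslant\bar q/\{p_0^2\pi(x)\}$. Also $\chi_n\leqslant2\tau\chi_1/n$, because $\sum_{k<n}G^k$ has norm at most $2\tau$ on the functions of mean zero. With $\delta=\tau^2/n^2+1/C$, the third term of (3) is therefore at most a constant times $\int\min\{\pi(x),\delta\}\,\mathrm dx$. Split this integral at $|x|=2s^{-1}\log n$, and take $n\geqslant3$ and $C=\lceil n\log^dn\rceil$. For $|h|\leqslant1$ we obtain
$$E\{\hat h_{PW}-E_\pi(h)\}^2\leqslant c'\left[\frac1n+\frac{\tau^2}{n^2}\Big\{\log^dn+\frac1{\pi(x_0)}\Big\}\right],$$
where $c'$ depends only on $d,s,m,\bar q$ and $p_0$. So, at a cost nearly linear in the run length, the relaxation time is confined to the second-order term. This covers multimodal targets with arbitrarily deep valleys.

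### 3.2 Random walk Metropolis–Hastings: Uniform target distribution on a torus

Let the state consist of $d$ angles with uniform target. Let the chain start in equilibrium and have $\mathcal N(0,\theta^2I)$ increments. The nontrivial eigenvalues are $e^{-\theta^2|j|^2/2}$ for $j\in\mathbb Z^d\setminus\{0\}$. For fixed $d$ and $\theta\to0$,
$$\tau\asymp\theta^{-2},\qquad M\asymp\theta^{-d},\qquad N\asymp\begin{cases}\theta^{-4},&d\leqslant3,\\ \theta^{-4}\log(1/\theta),&d=4,\\ \theta^{-d},&d\geqslant5.\end{cases}$$
For $n\geqslant\tau$, the ergodic mean of $\cos x_1$ has mean squared error of order $\tau/n$. With $C=n^2$ and $d\leqslant3$, the bound (3) is of order $1/n+(\tau/n)^2$. For $d\geqslant5$ it falls below $\tau/n$ once $n\gg\theta^{2-d}$. This is much earlier than the $\theta^{-d}$ steps needed to come within distance $\theta$ of a fixed fraction of the space.

### 3.3 Two modes of unequal size: Comparison with the estimated importance weights

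On $\{0,1,\ldots,k\}$, with $k\geqslant4$, let $\pi(0)=1/2$ and $\pi(x)=1/(2k)$ for $x\geqslant1$. Write $x\sim z$ if both states are zero or both are nonzero. With $\tau=\sqrt k$, take
$$q(z|x)=\tfrac12I(z=x)+(1-2/\tau)\pi(z)I(z\sim x)+\pi(z)/\tau .$$
Every proposal is accepted. The nontrivial eigenvalues are $1-1/\tau$, once, and $1/2$, with multiplicity $k-1$. Hence $N\asymp M\asymp k$.

Let $h(x)=I(x=0)$, start in equilibrium, and let $\sqrt k\ll n\ll k$. The ergodic mean has mean squared error of order $\sqrt k/n$. By (3) and (4), that of $\hat h_{PW}$ with $C=n^2$ is $O(k/n^2)$, which is the square of this order.

Now consider (2). All visits to a state $x\neq0$ together receive weight at most $1/\rho(x,x)\leqslant1/k$. So the nonzero states receive at most $n/k\to0$ in total. Since $\rho(0,\cdot)\leqslant2$, state $0$ receives at least half of its empirical frequency, and this frequency tends to $1/2$. Therefore $\hat h_{\hat w}\to1$ in probability, although $E_\pi(h)=1/2$.

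## 4 Discussion

The three terms of $1/T+N/T^2+M/C$ have separate causes, as the proof of the lower bound shows. The first is ordinary sampling noise. The second comes from slow regions that the run has not entered. The third is the cost of finding pairs of states within one step of each other. When $N$ or $M$ is very large, as one expects for local proposals in high dimension, the ergodic mean is already minimax up to a constant.

Some restriction on $h$ beyond a variance bound is necessary. In part (ii) of the proof of Theorem 2(b), take $\tau\leqslant T$, a single trap, $h(0)=0$ and $h(1)=\pm\pi(1)^{-1/2}$. Then $E_\pi(h^2)=1$, and every procedure has risk at least $\tau/(9T)$ for one of the two signs. So the removal of autocorrelation in the limit theorem for (2) cannot be uniform over problems with $E_\pi(h^2)\leqslant1$.

Our lower bounds are worst-case statements. They do not cover methods that exploit smoothness, use a known geometry to locate close pairs, or evaluate the target at arbitrary points. We have not optimized constants, and we make no claim about the convergence of (2) on general state spaces. We do not know whether the logarithmic factor in Theorem 2(c) can be removed.

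## Appendix: Proofs of Theorems 1 and 2

### Two lemmas

Inner products and norms refer to $L^2(g)$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Inside this norm, a bounded function stands for the corresponding multiplication operator. Let $\Pi$ be the projection onto the constants, and put
$$G_0=G-\Pi,\qquad\phi(\lambda)=\frac1n\sum_{k=1}^n\lambda^k,\qquad H=|\phi(G_0)|+\frac\Pi n,\qquad\Sigma=2H+\frac{2I}n .$$
The operators $G$, $H$ and $\Sigma$ are self-adjoint and commute.

**Lemma 1.** *Let $n$ be odd.*

*(a) If $X_0\sim g$, then $Var\{n^{-1}\sum_{i=1}^nf(X_i)\}+\|f\|^2/n\leqslant\langle f,\Sigma f\rangle$ for all $f\in L^2(g)$.*

*(b) If $b$ is bounded and $v=E_g\{b^2(\chi_n^2+n^{-2})\}<\infty$, then*
$$\|\Sigma^{1/2}Gb\|_{HS}^2\leqslant12nv,\qquad\|\Sigma^{1/2}Gb\,\Sigma^{1/2}\|_{HS}^2\leqslant36v.$$

*Proof.* (a) The variance is the integral of
$$\frac1n+\frac2n\sum_{k=1}^n\Big(1-\frac kn\Big)\lambda^k$$
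against the spectral measure of $f-E_g(f)$. For $\lambda\geqslant0$ this expression is at most $1/n+2\phi(\lambda)$. For $\lambda<0$ the sum alternates, starts with a negative term and has terms of decreasing size, so the expression is at most $1/n$. The claim follows.

(b) We have $\phi(\lambda)\geqslant\lambda/n$ on $[0,1]$. On $[-1,0]$, since $n$ is odd,
$$|\phi(\lambda)|=\frac{|\lambda|(1+|\lambda|^n)}{n(1+|\lambda|)}\geqslant\frac{|\lambda|}{2n}.$$
Hence $|G|\leqslant2nH$. Together with $|G|\leqslant I$, this gives $G\Sigma G\leqslant6|G|H$, and so
$$G\Sigma G\leqslant6H,\qquad G\Sigma G\leqslant12nH^2. \tag{6}$$
The operator $\phi(G_0)$ has the symmetric kernel $\bar\Gamma_n-1$, and its range is orthogonal to the constants. Therefore $\|Hb\|_{HS}^2=v$, and (6) yields the first bound.

Next we check that $\|H^{1/2}bH^{1/2}\|_{HS}^2\leqslant\|Hb\|_{HS}^2$. If $H=\sum_ia_iP_i$ has finite spectrum, with spectral projections $P_i$, then $m_{ij}=\|P_ibP_j\|_{HS}^2$ is symmetric in $i$ and $j$. The inequality then reads $\sum a_ia_jm_{ij}\leqslant\sum a_i^2m_{ij}$, and it follows from $2a_ia_j\leqslant a_i^2+a_j^2$. In general, approximate $H$ uniformly from below by simple functions of $H$, and use the lower semicontinuity of the Hilbert–Schmidt norm. Consequently, by (6),
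$$\|\Sigma^{1/2}Gb\,\Sigma^{1/2}\|_{HS}^2=\frac2n\|\Sigma^{1/2}Gb\|_{HS}^2+2\|\Sigma^{1/2}GbH^{1/2}\|_{HS}^2\leqslant24v+12v.\qquad\square$$

Set
$$\Delta=\frac1n+\frac1C+E_g\min\Big\{1,\chi_n^2+\frac{\chi_1^2}C\Big\},\qquad\alpha_i=p(X_i')\xi_i'.$$
Given the states, the $\alpha_i$ are independent, with mean $1$ and variance at most $1$.

**Lemma 2.** *Suppose that the two blocks are independent and stationary. Let $\beta_j=\beta(X_j'',\xi_j'')$, where $E(\beta_j^2|X_j'')\leqslant1$, and put $b(x)=E(\beta_j|X_j''=x)$. Then*
$$U:=\frac1C\sum_{k=1}^C\alpha_{I_k}\Gamma(X'_{I_k},X''_{J_k})\beta_{J_k}=\frac1n\sum_{i=1}^n\{b(X_i')+b(X_i'')\}-E_g(b)+\epsilon, \tag{7}$$
*where $E\min(1,\epsilon^2)\leqslant c\Delta$.*

*Proof.* Let $F=\{\chi_n^2+\chi_1^2/C\leqslant1\}$. Its complement has $g$-probability at most $\Delta$. The remainder $\epsilon$ is linear in $\beta$, so we may treat $\beta I_F$ and $\beta I_{F^c}$ separately. For the latter, $E|\epsilon|\leqslant4\Delta$, because $\Gamma$ integrates to one in each variable. This suffices, since $\min(1,\epsilon^2)\leqslant|\epsilon|$. From now on, $\beta$ vanishes outside $F$.

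Let $\bar U$ be the average of $\alpha_i\Gamma(X_i',X_j'')\beta_j$ over all $n^2$ pairs. Conditioning on the blocks gives
$$E(U-\bar U)^2\leqslant\frac2CE_g\{I_F(1+\chi_1^2)\}\leqslant2\Delta.$$

Define two independent, centred, random signed measures by
$$\nu'(f)=\frac1n\sum_i\alpha_if(X_i')-E_g(f),\qquad\nu''(f)=\frac1n\sum_j\beta_jf(X_j'')-E_g(bf).$$
Then
$$\bar U=E_g(b)+\nu'(Gb)+\nu''(1)+(\nu'\otimes\nu'')(\Gamma). \tag{8}$$

We bound the last term first. By Lemma 1(a) and the conditional independence of the holding times, the covariance operators of $\nu'$ and $\nu''$ satisfy
$$\Sigma'\leqslant\Sigma,\qquad\Sigma''\leqslant b\Sigma b+I_F/n .$$
For every kernel $Q\in L^2(g\otimes g)$,
$$E\{(\nu'\otimes\nu'')(Q)\}^2=\operatorname{tr}(Q^*\Sigma'Q\Sigma'').$$
Indeed, this follows from independence when $Q$ has finite rank, and both sides are continuous in $Q$. The measure $\nu''$ is carried by $F$, so we may apply the identity to the square integrable kernel $\Gamma(x,z)I_F(z)$. The trace is monotone in each covariance operator, and $|b|\leqslant I_F$. Lemma 1(b) therefore gives
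$$E\{(\nu'\otimes\nu'')(\Gamma)\}^2\leqslant\|\Sigma^{1/2}Gb\,\Sigma^{1/2}\|_{HS}^2+\frac1n\|\Sigma^{1/2}GI_F\|_{HS}^2\leqslant48\Delta .$$

It remains to treat the linear terms of (8). The difference between $\nu''(1)$ and $n^{-1}\sum_jb(X_j'')-E_g(b)$ has second moment at most $1/n$. The difference between $\nu'(Gb)$ and $n^{-1}\sum_ib(X_i')-E_g(b)$ equals
$$\frac1n\sum_{i=1}^n(\alpha_i-1)Gb(X_i')-\frac1n\sum_{i=2}^n\{b(X_i')-Gb(X_{i-1}')\}-\frac{b(X_1')-Gb(X_n')}n .$$
Each of the two sums has orthogonal terms with second moment at most one. So this difference has second moment at most $16/n$, and (7) follows. $\square$

### Proof of Theorem 1

We first reduce to independent stationary blocks. Started at $x$, the state $X_D$ has density $\langle\bar\Gamma_n(x,\cdot),\bar\Gamma_n(z,\cdot)\rangle$ at $z$ with respect to $g$. By the Cauchy–Schwarz inequality, this is at least $1-\chi_n(x)\chi_n(z)$ whenever both factors are finite. The total variation distance of $X_D$ from $g$ is the integral of the positive part of one minus this density. It is therefore at most
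$$\min\{1,\chi_n^2(x)\}+E_g\min(1,\chi_n^2).$$
Apply this at $x_0$, and then at the last state of a stationary first block. The law of the two blocks is thus within $\min\{1,\chi_n^2(x_0)\}+3\Delta$ of that of two independent stationary blocks. Both losses in the theorem are bounded by $4$. Hence it suffices to prove the bound $c\Delta$ for independent stationary blocks.

For $f\in\{1,h\}$, put
$$m_f=\frac1n\sum_{i=1}^n\Big\{\frac{f(X_i')}{p(X_i')}+\frac{f(X_i'')}{p(X_i'')}\Big\},\qquad V=\frac1{\kappa C}\sum_{k=1}^Cr_k,$$
where the $r_k$ are computed from the normalized target.

The variable $V$ is the statistic $U$ of Lemma 2 with $\beta=p\xi$, for which $b=1$. When $V>0$, the product $VB(f)$ is the same statistic with $\beta=p\xi(\xi+1)f/2$. A geometric variable satisfies $E\{\xi(\xi+1)\cdots(\xi+k-1)\}=k!/p^k$. So in the second case $b=f/p$, and in both cases the conditional second moment of $\beta$ is at most $6/p_0^2$. Moreover $E_g(f/p)=\kappa E_\pi(f)$, and $E\{A(f)-m_f\}^2\leqslant2/(np_0^2)$. After rescaling $\beta$, Lemma 2 gives
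$$V=1+\epsilon_0,\qquad VB(f)=m_f-\kappa E_\pi(f)+\epsilon_f,\qquad A(f)=m_f+\epsilon_f',$$
where the sum $\bar\epsilon$ of the absolute values of the five remainders satisfies $E\min(1,\bar\epsilon^2)\leqslant c\Delta$.

Now $|m_f|\leqslant2/p_0$ and $1\leqslant\kappa\leqslant1/p_0$. If $\bar\epsilon$ is below a small constant, then $V\geqslant1/2$ and
$$A(f)-B(f)=\kappa E_\pi(f)+O(\bar\epsilon).$$
In that case $\hat h_{PW}=E_\pi(h)+O(\bar\epsilon)$ and $\hat Z/Z=\{A(1)-B(1)\}/(\kappa V)=1+O(\bar\epsilon)$. Otherwise we use the boundedness of the losses. Both losses are thus at most $c\min(1,\bar\epsilon^2)$. $\square$

### Proof of Theorem 2

**(a)** The Dirichlet form of $\boldsymbol Y$ is $\kappa^{-1}$ times that of $\boldsymbol X$. Also $Var_g(f)\geqslant\kappa p_0Var_\pi(f)$, because $g\geqslant\kappa p_0\pi$. So $\boldsymbol Y$ has spectral gap at least $p_0/\tau$, and $\hat h_{MH}$ has mean squared error at most $\min\{1,2\tau/(p_0T)\}$.

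For $\hat h_{PW}$ we may assume $C\geqslant1$ and $T\geqslant12/p_0$, so that $n\asymp T$. The number of acceptances dominates a Binomial$(T,p_0)$ variable. It is therefore less than $6n\leqslant p_0T/2$ with probability at most $4/(p_0T)$. Integrate (3) over $x_0\sim\pi$, and use $\pi\leqslant g/p_0$ and (4). This gives
$$E\{\hat h_{PW}-E_\pi(h)\}^2\leqslant c\Big(\frac1T+\frac N{T^2}+\frac MC\Big). \tag{9}$$

**(b)** It suffices to prove lower bounds of the orders
$$\text{(i) }\frac1T,\qquad\text{(ii) }\min\Big\{1,\frac\tau T,\frac N{T^2}\Big\},\qquad\text{(iii) }\min\Big\{1,\frac\tau T,\frac MC\Big\},$$
since the sum of these is at least $\psi$. In each construction $q$ is reversible with respect to $\pi$. Thus $p\equiv1$, and $G$ is the proposal kernel.

In (i) and (ii) the space is finite, $\pi$ and $q$ are fixed, and the values of $h$ are independent fair signs. Given what a procedure has seen, the signs at the states it has not obtained are still independent and fair. Its average risk is therefore at least
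$$\sum_x\pi(x)^2P(x\text{ is not obtained}). \tag{10}$$

*(i)* Let $\pi$ be uniform on $2(T+1)$ points, and let $q(\cdot|x)=\pi$. All nontrivial eigenvalues vanish. At least $T+1$ points are not obtained, so (10) is at least $1/(8T)$.

*(ii)* Put $\sigma=\min(\tau,T)$ and $k=\lfloor\min(N/\tau^2,T/\sigma)\rfloor\geqslant1$. Take a centre $0$ and traps $1,\ldots,k$, with
$$q(j|0)=\frac1{2T},\qquad q(0|j)=\frac1\sigma,\qquad j=1,\ldots,k.$$
All remaining proposal mass is placed on the current state. Reversibility gives $\pi(j)=\pi(0)\sigma/(2T)$. Since $k\sigma\leqslant T$, we have $\pi(0)\geqslant2/3$ and $\pi(j)\geqslant\sigma/(3T)$.

The nontrivial eigenvalues are $1-1/\sigma$, with multiplicity $k-1$, and $1-1/\sigma-k/(2T)$. As $\sigma\leqslant\tau$, $k\sigma^2\leqslant N$ and $k\leqslant M$, the problem belongs to $\mathcal P(\tau,N,M)$.

The initial state is the centre with probability at least $2/3$. Each proposal then discovers a given new trap with probability at most $1/(2T)$. So each trap is missed with probability at least $1/3$, and (10) is at least
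$$\frac{k\sigma^2}{27T^2}\geqslant\frac1{54}\min\Big\{1,\frac\tau T,\frac N{T^2}\Big\}.$$

*(iii)* We hide the relative sizes of two modes in a sparse random kernel. Set
$$\gamma=1/\tau,\qquad m=M/16\geqslant2,\qquad W=1+2T/\tau+128C/M.$$
Choose a rational $\theta_1>0$ with $1/8\leqslant\theta_1^2W\leqslant1/4$, so that $\theta_1\leqslant1/2$. Let $\theta\in\{0,\theta_1\}$.

*The random problem.* Let $L$ be a large integer such that $L(1+\theta)/2$ is an integer for both values of $\theta$. The state space is $\{1,\ldots,L\}\times[0,1)$, the measure $\mu$ is the uniform distribution, and $\pi\equiv1$. We call $l$ the label of the state $(l,u)$.

Draw signs $s_1,\ldots,s_L$ uniformly among those with average $\theta$, and put $h(l,u)=s_l$. Then $E_\pi(h)=\theta$. Independently, draw independent uniform variables $\omega_{ll'}=\omega_{l'l}$ on $[0,1)$, for $l\leqslant l'$. For $s=\pm1$, define
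$$a(s,s)=2(1-\gamma),\quad a(s,-s)=2\gamma,\quad e_\theta(s,s)=\frac{1-\gamma+\gamma\theta s}{(1-\gamma)(1+\theta s)},\quad e_\theta(s,-s)=1 .$$
Note that $|e_\theta-1|\leqslant2\theta$ and $0<e_\theta/m\leqslant1$. Let
$$q(l',u'|l,u)=m\,a(s_l,s_{l'})\,I\big\{(u+u'+\omega_{ll'})\bmod1<e_\theta(s_l,s_{l'})/m\big\}.$$
This function is symmetric and bounded by $2m$. From a state of sign $s$, it gives mass $\gamma(1-\theta s)$ to the opposite sign and mass $1-\gamma(1-\theta s)$ to the same sign. So it is a transition density.

*Membership in the class.* On functions of the label, $G$ acts through the kernel $ae_\theta$. Its eigenvalues there are $1$, $1-2/\tau$ and zeros. On the orthogonal complement it acts as the operator $G_\perp$ with kernel $q-ae_\theta$. This kernel is bounded by $2m$ in absolute value and has mean zero with respect to $\omega_{ll'}$.

The trace of $G_\perp^4$ is the average product of this kernel around a cycle of four independent uniform states. When their labels are distinct, the product has mean zero. Hence $E\operatorname{tr}(G_\perp^4)\leqslant6(2m)^4/L$, and $\|G_\perp\|\leqslant1/2$ with probability tending to one as $L\to\infty$. On that event all $\lambda_j\leqslant1-1/\tau$, and
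$$\sum_j\lambda_j^2\leqslant\iint q^2\leqslant2m\leqslant M,\qquad\sum_j\Big(\frac{\lambda_j}{1-\lambda_j}\Big)^2\leqslant\frac{\tau^2}4+8m\leqslant N .$$
So the problem then belongs to $\mathcal P(\tau,N,M)$.

*The observations.* Fix a procedure and its random seed. The nonzero values of $q$ are determined by the signs and do not involve $\theta$. The record of the procedure therefore consists of the states, their signs, and the information whether each evaluation was zero. Call an evaluated unordered pair *new* if it has been neither evaluated before nor joined by a proposal. The results of all other evaluations are known in advance.

Consider a record whose $T+1$ labels are distinct. Its proposals and its new pairs involve distinct variables $\omega_{ll'}$. Average the density of the record over these variables. Each proposal contributes a factor $ae_\theta$, and each new pair contributes $e_\theta/m$ or $1-e_\theta/m$. Averaging over the signs contributes $\{1+o(1)\}\prod(1+\theta s)/2$, where the product runs over the observed signs. The term $o(1)$ tends to zero uniformly as $L\to\infty$.

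Apart from the factor $1+o(1)$, this is the density of the record in the following sequential experiment:

- the states are independent and uniform;
- the first sign equals $s$ with probability $(1+\theta s)/2$;
- a proposal from a state of sign $s$ has the opposite sign with probability $\gamma(1-\theta s)$;
- a new pair gives a nonzero value with probability $e_\theta/m$.

In this experiment the labels are distinct with probability tending to one. Hence its law and the averaged law of the actual record are at total variation distance $o(1)$, uniformly over procedures.

*The testing bound.* In the sequential experiment, use the chain rule for the Kullback–Leibler divergence, and bound each Bernoulli divergence by the corresponding chi-square distance. The divergence of the law under $\theta_1$ from the law under $0$ is then at most
$$\theta_1^2+T\frac{\gamma\theta_1^2}{1-\gamma}+C\frac{(2\theta_1/m)^2}{m^{-1}(1-m^{-1})}\leqslant\theta_1^2W\leqslant\frac14 .$$
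By Pinsker's inequality, the total variation distance is below $0.36$. So the two probabilities of an error of at least $\theta_1/2$ add up to more than $0.64$.

For large $L$ their sum still exceeds $1/2$ after we return to the actual problems and discard those outside the class. Some problem in the class therefore has risk at least $\theta_1^2/16\geqslant1/(128W)$. This proves (iii).

**(c)** Let $\gamma=p_0/\tau$ now denote the lower bound on the spectral gap of $\boldsymbol Y$. We may assume that $\ell\gamma$ exceeds a large absolute constant. Otherwise $K\tau/T$ is bounded below. Since $N\geqslant\tau^2$, so is $K^2\psi$, and the claim is trivial.

Let $S$ be the sum of $h-E_\pi(h)$ over one batch, and let $\sigma^2$ be the asymptotic variance of $h$ under $\boldsymbol Y$. We use Bernstein's inequality for stationary reversible chains (Paulin, 2015, Theorem 3.3). For $|h|\leqslant1$ and spectral gap at least $\gamma$, it gives
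$$P(|S|\geqslant t)\leqslant2\exp\Big\{-\frac{t^2}{c(\ell\sigma^2+\ell+t/\gamma)}\Big\}$$
with an absolute constant $c$. The second moment $E(S^2)$ is the spectral integral of
$$\ell\,\frac{1+\lambda}{1-\lambda}-\frac{2\lambda(1-\lambda^\ell)}{(1-\lambda)^2},$$
so $E(S^2)\geqslant(\ell-1/\gamma)\sigma^2\geqslant\ell\sigma^2/2$. With $t_0^2=2(\ell+\gamma^{-2})$, it follows that $E(S^4)\leqslant c\{(ES^2)^2+t_0^4\}$, again with an absolute constant.

If $ES^2\leqslant t_0^2/2$, then $P(|S|>t_0)\leqslant1/2$. Otherwise $ES^4\leqslant c(ES^2)^2$. Since $ES=0$, Hölder's inequality shows that each sign of $S$ has probability at least $(ES^2)^2/(4ES^4)$. In both cases there is an absolute constant $c_1>0$ such that
$$P(S>t_0)\leqslant1-c_1,\qquad P(S<-t_0)\leqslant1-c_1 .$$

We now work on $L^2(\pi)$. Let $P_Y$ be the transition operator of $\boldsymbol Y$, and let $\Pi$ be the projection onto the constants. Define the contractions
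$$J=\{(I+P_Y)/2\}^\ell,\qquad Qf(x)=E\{I(S>t_0)f(Y_{\ell-1})\mid Y_0=x\},$$
where $S$ refers to the first batch. The probability that all $K$ centred batch sums exceed $t_0$ is $\langle1,(JQJ)^K1\rangle$. Moreover,
$$\|JQJ\|\leqslant\|\Pi Q\Pi\|+2\|J-\Pi\|\leqslant1-c_1+2e^{-\ell\gamma/2}\leqslant1-c_1/2 .$$
With $c_0=2/c_1$, this probability is at most $1/(2T)$. The same holds for the event that all of these sums are below $-t_0$.

Outside these two events, the error of $\tilde h_{PW}$ is at most the larger of $t_0/\ell$ and the error of $\hat h_{PW}$. By (9) and $\tau^2\leqslant N$, the mean squared error of $\tilde h_{PW}$ is therefore at most
$$cK^2\Big(\frac1T+\frac N{T^2}+\frac MC\Big).$$
Finally, the error of $\tilde h_{PW}$ never exceeds the largest error of a batch mean. Its mean squared error is thus also at most $\min\{4,2K/(\ell\gamma)\}\leqslant cK^2\min(1,\tau/T)$. These two bounds prove (c). $\square$
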